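\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\DeclareMathOperator{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal Lossy Compression by the Viterbi Algorithm: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lossy compressor of Jalali, Montanari and Weissman runs a Viterbi search of order $k$, with coefficients computed from the source statistics on windows of length $\ell$. Alphabets are finite, $k\to\infty$ and $k=o(\log n)$. The main theorem of their 2009 paper asserts universality for Markov sources when $\ell=k+1$. We show that this is false: for fair coin flips the rate of the output tends to zero at every slope. We then prove universality when $k=o(\ell)$, as their journal version assumes. For stationary ergodic sources, with the coefficients truncated at a slowly growing level, the proof rests on one averaging step and needs no concentration inequality or convergence of optimizers. For stationary ergodic Markov sources, a further argument shows that the Viterbi search needs no truncation.
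\end{abstract}

\section{Introduction}

Let $\mathbf{X}=\{X_i\}$ be a stationary ergodic source with finite alphabet $\Xc$, to be reproduced in a finite alphabet $\Yc$. Given $d:\Xc\times\Yc\to[0,\infty)$, write $d_n(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$. The rate-distortion function of the source is
\begin{equation}\label{eq:RD}
R(D)=\inf_{t\ge1}\ \min\Big\{\tfrac1t I(X^t;Y^t):\ \E d_t(X^t,Y^t)\le D\Big\}.
\end{equation}
At a fixed slope $\alpha>0$, a universal code is one whose rate plus $\alpha$ times distortion approaches
\[
F=\min_{D\ge0}\,[R(D)+\alpha D]
\]
without knowledge of the source.

Fixed-slope universal coding is due to Yang, Zhang and Berger \cite{YZB}, and a trellis version to Yang and Zhang \cite{YZ}. Jalali and Weissman \cite{JW} showed that $F$ is attained by minimizing $H_k(y^n)+\alpha d_n(x^n,y^n)$, where $H_k$ is the conditional empirical entropy of order $k$. Jalali, Montanari and Weissman \cite{JMW09} replaced $H_k$ by a linear function, so that the Viterbi algorithm finds the minimum. They obtain its coefficients from an auxiliary program over windows of length $\ell$ (their $k_1$). Their main result \cite[Theorem 2]{JMW09} asserts that, for stationary ergodic Markov sources and $\ell=k+1=o(\log n)$, the output $\hat X^n$ satisfies\footnote{The statement in \cite{JMW09} has an extra factor $1/n$ before $H_k$, which is already a per-letter quantity. Our counterexample applies with or without that factor.}
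\begin{equation}\label{eq:goal}
\E\big[H_k(\hat X^n)+\alpha d_n(X^n,\hat X^n)\big]\longrightarrow F.
\end{equation}
The journal version \cite[Theorem 2]{JMW12}, which is the closest earlier work, assumes instead that $k=o(\ell)$ and $\ell=o(n^{1/4})$. It states almost sure convergence for stationary ergodic sources.

The theorem of \cite{JMW09} cannot be proved as printed, because it is false (Theorem~\ref{thm:false}). We know of no earlier counterexample. What we prove, always for $k\to\infty$ and $k=o(\log n)$, is \eqref{eq:goal} with $\ell=k+1$ replaced by $k=o(\ell)$ and $\ell\le n$ (Theorem~\ref{thm:main}). The coefficients are derivatives of an entropy, and can be infinite. If they are truncated at a slowly growing level, the proof is short and covers all stationary ergodic sources. For Markov sources, the class treated in \cite{JMW09}, we also prove \eqref{eq:goal} for the Viterbi search with untruncated coefficients. We make no claim about untruncated coefficients for other sources.

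The argument outlined in \cite{JMW09} follows the optimal count matrix, and then the coefficients, through a chain of approximations. We compare only optimal \emph{values}, for each individual input. The comparison uses a random reconstruction, drawn block by block from the solution of the auxiliary program. That idea should be credited to \cite{JMW12}. As we recall its proof (we have not rechecked that appendix), it goes on to show that the empirical counts of such a sequence concentrate. The simplification is that the cost is linear and only one good sequence has to exist, so the mean is enough. A random shift of the block boundaries, a standard device (see, e.g., \cite{WN}), makes the mean immediate. The restriction $\ell=o(n^{1/4})$ is not needed. Besides elementary facts, the proof with truncation uses only the classical source coding theorem.

Section~\ref{sec:not} fixes the notation and describes the encoder. Section~\ref{sec:lin} proves universality, Section~\ref{sec:win} gives the counterexample, and Section~\ref{sec:con} concludes. Appendix~A removes the truncation for Markov sources, and Appendix~B extends the counterexample to the cyclic form of the cost.

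\section{Notation and the coding scheme}\label{sec:not}

Logarithms are to base 2, and $h$ is the binary entropy function. A distribution on words of length $\ell$ is \emph{stationary} if the first $\ell-1$ letters and the last $\ell-1$ letters have the same law. All windows of any one length then have the same law. Empirical distributions are taken over the $n$ cyclic windows of a sequence, so they are stationary. Let $\hat p_\ell$ be the empirical distribution of the $\ell$-windows of $x^n$, and $m_y$ that of the $(k+1)$-windows of $y^n$.

For a distribution $m$ on $\Yc^{k+1}$, a context $b\in\Yc^k$ and a letter $\beta\in\Yc$, put $m(b)=\sum_\beta m(b\beta)$ and
\[
H(m)=\sum_{b,\beta}m(b\beta)\log\frac{m(b)}{m(b\beta)},\qquad H_k(y^n)=H(m_y).
\]
The value of the exhaustive search is
\[
\Phi(x^n)=\min_{y^n}\,[H_k(y^n)+\alpha d_n(x^n,y^n)].
\]

The encoder has parameters $k<\ell\le n$ and $B\in(0,\infty]$, which depend on $n$. It takes three steps, breaking ties arbitrarily.
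\begin{enumerate}
\item Among the stationary laws of $(U^\ell,Y^\ell)$ on $(\Xc\times\Yc)^\ell$ with $U^\ell\sim\hat p_\ell$, find a law $p$ that attains
\begin{equation}\label{eq:V}
V=\min\,\big[H(Y_{k+1}|Y^k)+\alpha\E d(U_1,Y_1)\big].
\end{equation}
Let $m$ be the law of $Y^{k+1}$ under $p$.
\item Set
\[
\lambda(b\beta)=\min\Big\{B,\ \log\frac{m(b)}{m(b\beta)}\Big\},
\]
where the logarithm is read as $+\infty$ if $m(b\beta)=0$.
\item Use the Viterbi algorithm to output a minimizer $\hat x^n$ of
\begin{equation}\label{eq:J}
J(y^n)=\sum_{i=k+1}^n\lambda(y_{i-k}^i)+\alpha\sum_{i=1}^n d(x_i,y_i).
\end{equation}
\end{enumerate}
The logarithm in step 2 is $\partial H/\partial m(b\beta)$. Thus $B=\infty$ and $\ell=k+1$ give the Viterbi coder of \cite[Sections IV and V]{JMW09}.\footnote{There the first $k+1$ distortion terms are weighted differently, which changes $J$ by $O(k)$. Both of our theorems need only $J(\hat x^n)\le\min J+o(n)$.} The \emph{cyclic cost}, called (P2) in \cite{JMW09}, also charges the $k$ windows that wrap around.

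We use two standard facts. Gibbs' inequality says that $H(q)\le\sum_a q(a)L(a)+\log\sum_a2^{-L(a)}$ for any distribution $q$ on a finite set, with Shannon entropy $H(q)$, and any real function $L$. The source coding theorem for stationary ergodic sources \cite[Section 9.8]{Gal} says that if $R(D)<\infty$ and $\xi>0$, then there are a length $t$ and a codebook $\mathcal C\subset\Yc^t$ with
\begin{equation}\label{eq:code}
\tfrac1t\log|\mathcal C|\le R(D)+\xi,\qquad \E\min_{y^t\in\mathcal C}d_t(X^t,y^t)\le D+\xi .
\end{equation}

\section{Bounding the linearized cost}\label{sec:lin}

The first two lemmas hold for every input $x^n$. The first is the tangent bound of \cite{JMW09}, adjusted for truncation.

\begin{lemma}\label{lem:gibbs}
Let $B'=\min\{B,\log n\}$ and $\gamma_n=\log(1+|\Yc|2^{-B'})+kB'/n$. For every $y^n$,
\[
H_k(y^n)+\alpha d_n(x^n,y^n)\le \tfrac1nJ(y^n)+\gamma_n .
\]
\end{lemma}

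\begin{IEEEproof}
Put $\lambda'=\min\{\lambda,B'\}$. For each context $b$ we have $\sum_\beta2^{-\lambda'(b\beta)}\le1+|\Yc|2^{-B'}$. Gibbs' inequality, applied in each context, gives
\[
H_k(y^n)\le\sum_w m_y(w)\lambda'(w)+\log(1+|\Yc|2^{-B'}).
\]
The $k$ windows that wrap around contribute at most $kB'/n$ to the sum. On the others use $\lambda'\le\lambda$.
\end{IEEEproof}

The next lemma is the main step.

\begin{lemma}\label{lem:round}
$\displaystyle\min_{y^n}\tfrac1nJ(y^n)\le V+kB/\ell$.
\end{lemma}

\begin{IEEEproof}
Extend $x^n$ periodically to $\mathbb Z$. Cut $\mathbb Z$ into blocks of length $\ell$, with a uniformly random offset. On each block draw a reconstruction from $p(y^\ell|u^\ell)$, where $u^\ell$ is the source word on that block. Call the resulting sequence $\tilde Y$.

Let $I$ be an independent uniform position in $\{1,\dots,n\}$. Its place $j$ in its block is uniform on $\{1,\dots,\ell\}$ and independent of $I$. Given $j$, the block starts at $I-j+1$, which is uniform modulo $n$. So, given $j$, the source word on this block has law $\hat p_\ell$, and the source and reconstruction words together have law exactly $p$.

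By stationarity of $p$, it follows that $\E d(x_I,\tilde Y_I)=\E d(U_1,Y_1)$. If $j>k$, the window $\tilde Y_{I-k}^I$ lies inside the block and has law $m$, so its mean coefficient is $\sum_w m(w)\lambda(w)\le H(m)$. The case $j\le k$ has probability $k/\ell$, and the coefficient is then at most $B$. Since $\lambda\ge0$,
\[
\tfrac1n\E J(\tilde Y^n)\le\E\big[\lambda(\tilde Y_{I-k}^I)+\alpha d(x_I,\tilde Y_I)\big]\le V+kB/\ell .
\]
Some realization does at least as well as the mean.
\end{IEEEproof}

For any $y^n$, the empirical distribution of the $\ell$-windows of $(x^n,y^n)$ is feasible in \eqref{eq:V}, with value $H_k(y^n)+\alpha d_n(x^n,y^n)$. Hence $V\le\Phi(x^n)$, and the two lemmas give
\begin{equation}\label{eq:chain}
V\ \le\ \Phi(x^n)\ \le\ H_k(\hat x^n)+\alpha d_n(x^n,\hat x^n)\ \le\ V+kB/\ell+\gamma_n .
\end{equation}
It remains to identify the limit of $\Phi$. This limit is known \cite{JW}. We prove it here so that no part of the work is left to that reference.

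\begin{lemma}\label{lem:phi}
Let $\mathbf X$ be stationary and ergodic, $k\to\infty$ and $k=o(\log n)$. Then $\E\Phi(X^n)\to F$. Moreover, uniformly over all $Y^n$ jointly distributed with $X^n$,
\begin{equation}\label{eq:conv}
R\big(\E d_n(X^n,Y^n)\big)\le\E H_k(Y^n)+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $2^{-nH_k(y^n)}\le\prod_{i=k+1}^n m_y(y_i|y_{i-k}^{i-1})$. Over the sequences with a given $m_y$, these products sum to at most $|\Yc|^k$. There are at most $(n+1)^{|\Yc|^{k+1}}=2^{o(n)}$ values of $m_y$, so $\sum_{y^n}2^{-nH_k(y^n)}\le2^{o(n)}$. By Gibbs' inequality,
\[
I(X^n;Y^n)\le H(Y^n)\le n\E H_k(Y^n)+o(n).
\]
With \eqref{eq:RD}, this proves \eqref{eq:conv}. Taking $Y^n$ to attain $\Phi(X^n)$ gives $\liminf\E\Phi(X^n)\ge F$.

For the other direction, fix a codebook as in \eqref{eq:code}. Encode successive $t$-blocks of the source by nearest codewords, and let $Y^n$ be the first $n$ letters of the result. Its expected distortion is at most $D+\xi+o(1)$. A $(k+1)$-window that does not wrap around is determined by its position modulo $t$ and at most $k/t+2$ codewords. So $Y^n$ has at most $t|\mathcal C|^{k/t+2}+k$ distinct windows. By stationarity and the chain rule, $(k+1)H_k(Y^n)$ is at most the entropy of a uniformly chosen window. Therefore
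\[
H_k(Y^n)\le\frac{\log\big(t|\mathcal C|^{k/t+2}+k\big)}{k+1}\le R(D)+\xi+o(1).
\]
Since $D$ and $\xi$ are arbitrary, $\limsup\E\Phi(X^n)\le F$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\mathbf X$ be stationary and ergodic. Let $k\to\infty$, $k=o(\log n)$, $k=o(\ell)$, $\ell\le n$ and $B\to\infty$. Then the encoder of Section~\ref{sec:not} satisfies \eqref{eq:goal} in each of the following cases:
\begin{enumerate}
\item[(a)] $B=o(\ell/k)$, for instance $B=\sqrt{\ell/k}$;
\item[(b)] $\mathbf X$ is Markov of some finite order. Here $B=\infty$ is allowed.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In both cases $\gamma_n\to0$. Case (a) follows from \eqref{eq:chain} and Lemma~\ref{lem:phi}. For case (b), take expectations in the same chain, with Lemma~\ref{lem:markov} of Appendix~A in place of Lemma~\ref{lem:round}.
\end{IEEEproof}

\textbf{Remark:} Case (a) also holds for the cyclic cost, which differs from $J$ by at most $kB=o(n)$. Moreover, in case (a) the gap in \eqref{eq:chain} vanishes uniformly in $x^n$. Under the assumptions of Lemma~\ref{lem:phi} it is known that $\Phi(X^n)\to F$ almost surely \cite[Eq.~(30)]{JW}. So the almost sure conclusion stated in \cite{JMW12} follows in case (a) as well.

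\textbf{Remark:} One can keep the window $\ell=k+1$ and the feasible set of \cite{JMW09}, and lower the order of the objective instead. Apply Theorem~\ref{thm:main} with $k'=\lfloor\sqrt k\rfloor$ in place of $k$. Since $H_k\le H_{k'}$, and Lemma~\ref{lem:phi} supplies the lower bound, \eqref{eq:goal} then holds with the original $H_k$.

\section{Why is a longer window needed?}\label{sec:win}

When $\ell=k+1$, a single parity check makes the entropy term in \eqref{eq:V} vanish, and it can be met by changing at most one letter of the window. A long sequence that meets the check in all its windows, however, has no freedom left to follow the source.

\begin{theorem}\label{thm:false}
Let $\mathbf X$ consist of independent fair bits, with $\Yc=\{0,1\}$, Hamming distortion and any $\alpha>0$. Let $k\to\infty$, $k=o(\log n)$ and $\ell=k+1$, and let $B=\infty$ or $B\to\infty$. However ties are broken,
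\[
\E H_k(\hat X^n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\E d_n(X^n,\hat X^n)\ge\tfrac12 .
\]
Since $F=1-\log(1+2^{-\alpha})<\alpha/2$, the limit \eqref{eq:goal} fails.
\end{theorem}

\begin{IEEEproof}
Put $N=2^\ell=n^{o(1)}$ and $\delta=n^{-1/3}$. Each $\hat p_\ell(w)$ has mean $1/N$. Its variance is at most $2\ell/n$, because disjoint windows are independent. By Chebyshev's inequality and a union bound, the event
\begin{equation}\label{eq:typ}
\hat p_\ell(w)\ge(1-\delta)/N\quad\text{for all }w
\end{equation}
fails with probability at most $2\ell N^3n^{-1/3}\to0$. Assume that \eqref{eq:typ} holds and that $n$ is large.

\emph{An upper bound on $V$.} Let $U^\ell$ be uniform. If its weight is even, put $Y^\ell=U^\ell$. Otherwise obtain $Y^\ell$ by flipping a uniformly chosen bit. This joint law is invariant under cyclic rotation, hence stationary, and its distortion is $1/(2\ell)$. By \eqref{eq:typ}, $\hat p_\ell$ is a mixture, with weights $1-\delta$ and $\delta$, of the uniform law and another stationary law. Use the coupling just described on the first part and $Y^\ell=0^\ell$ on the second. The result is feasible in \eqref{eq:V}. Since $Y^\ell$ always has even weight, $H(Y_{k+1}|Y^k)=0$. Hence
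\begin{equation}\label{eq:up}
V\le\frac{\alpha}{2\ell}+\alpha\delta .
\end{equation}

\emph{The coefficients.} Now let $p$ be any minimizer. Of the two extensions of each context, call the one with larger mass under $m$ \emph{regular} and the other \emph{exceptional}, breaking ties arbitrarily. Let $\epsilon$ be the total mass of the $N/2$ exceptional words, and let $\sigma=\sum_{w\text{ regular}}(1/N-m(w))^+$. Since $h(z)\ge2z$ on $[0,\frac12]$, we have $H(m)\ge2\epsilon$. By stationarity and \eqref{eq:typ},
\[
\ell\,\E d(U_1,Y_1)\ge\Pr(U^\ell\ne Y^\ell)\ge\sum_w\big(\hat p_\ell(w)-m(w)\big)^+\ge\tfrac12-\epsilon+\sigma-\delta .
\]
Thus $V\ge2\epsilon+\frac\alpha\ell(\frac12-\epsilon+\sigma-\delta)$. For $\ell\ge\alpha$, comparison with \eqref{eq:up} yields $\epsilon+\alpha\sigma/\ell\le2\alpha\delta$. So $\epsilon\le2\alpha\delta$ and $\sigma\le2\ell\delta\le1/(2N)$. In particular every regular word, and hence every context, has mass at least $1/(2N)$. It follows that regular words have $\lambda\le1$, while exceptional words have
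\[
\lambda\ge\Lambda:=\min\Big\{B,\ \log\frac1{4\alpha\delta N}\Big\}\longrightarrow\infty .
\]

\emph{The output.} A sequence that always takes the regular extension has $J\le(1+\alpha)n$. So the fraction $e$ of exceptional cyclic windows of $\hat x^n$ is at most $(1+\alpha)/\Lambda+k/n\to0$. Given the context, the next letter is determined by whether the window is exceptional. Hence $H_k(\hat x^n)\le h(e)\to0$. Since $H_k\le1$ also when \eqref{eq:typ} fails, $\E H_k(\hat X^n)\to0$.

Finally, $R(D)=1-h(D)$ on $[0,\frac12]$, so \eqref{eq:conv} gives the claim about the distortion. Minimizing $1-h(D)+\alpha D$ gives the value of $F$, and $1+2^{-\alpha}>2^{1-\alpha/2}$ gives $F<\alpha/2$.
\end{IEEEproof}

\textbf{Remark:} The example locates an error in \cite[Lemma 2]{JMW09}. That lemma equates the least distortion of a coupling on one window with the least distortion of a coupling of processes. Let $m$ be uniform on the words of even weight. The first quantity is then at most $1/(2\ell)$. A stationary process with marginal $m$ has period $\ell$, hence zero entropy rate, so the second is at least $1/2$.

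\section{Conclusions and open directions}\label{sec:con}

With $\ell=k+1$, the auxiliary program can select coefficients that ignore the source. With $k=o(\ell)$ and suitably truncated coefficients, one averaging step shows that the Viterbi search matches the exhaustive search, up to a vanishing error, on every input. We have not determined whether the truncation can be dropped for all stationary ergodic sources. Nor have we addressed the cost of solving the concave program \eqref{eq:V}.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX A: Untruncated coefficients for Markov sources}

When $B=\infty$, independent blocks cannot simply be joined, since a window across a boundary may have infinite cost. We instead prescribe the contexts at the boundaries in advance. For a Markov source this costs little, because the best cost between two given contexts hardly depends on the source word.

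\begin{lemma}\label{lem:markov}
Let $\mathbf X$ be a stationary ergodic Markov source of finite order. Let $k\to\infty$, $k=o(\log n)$, $k=o(\ell)$ and $\ell\le n$. For any choice of $B\in(0,\infty]$,
\[
\E\min_{y^n}\tfrac1nJ(y^n)\le\E V+o(1).
\]
\end{lemma}

\begin{IEEEproof}
Take the source to be two-sided and of order $r\ge1$. Its states, the $r$-words of positive probability, form an irreducible chain of some period $g$. Call its $g$ cyclic classes \emph{phases}. Let $\theta(v)$ be the phase of the last $r$ letters of a word $v$, or a fixed phase if those letters do not form a state. Put $\Theta=\theta(X_{1-r}^0)$. Constants $C$ depend only on the source, the alphabets, $d$ and $\alpha$.

\emph{Concentration.} If $f_1,\dots,f_M:\Xc^t\to\mathbb R$ each change by at most $L$ when one letter is changed, then
\begin{equation}\label{eq:conc}
\E\max_{j\le M}\big|f_j(X^t)-\E[f_j(X^t)\,|\,\Theta]\big|\le CL\sqrt{t\log(2M)} .
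\end{equation}
This follows by the usual coupling argument (cf.\ \cite{CCKR}). Two independent copies of the chain, started in the same phase, meet in bounded expected time and can be run together afterwards. So, given $\Theta$, revealing the state at time $0$ and then $X_1,\dots,X_t$ yields a Doob martingale for $f_j$ with $t+1$ increments bounded by $CL$. By the Azuma--Hoeffding inequality and a union bound, the maximum exceeds $z$ with probability at most $\min\{1,2M\exp(-z^2/(2C^2L^2(t+1)))\}$. Integrating over $z$ gives \eqref{eq:conc}.

From now on let $t=g\lceil\sqrt{k\min\{\ell,\log n\}}\,\rceil$ and $u=k+t$. Then $k=o(t)$ and $u=o(\log n)$. For large $n$ we have $r\le k\le t$ and $u\le\ell$. Let $P_u$ be the law of $X^u$. Given $\Theta$, any $g$ consecutive $u$-windows of the source have average law $P_u$, so $\E[\hat p_u(w)|\Theta]=P_u(w)+O(u/n)$. Applying \eqref{eq:conc} to $\hat p_u(w)$, with length $n$, $M=1$ and $L=u/n$, gives
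\begin{equation}\label{eq:tv}
\E\|\hat p_u-P_u\|_1\le C|\Xc|^u\,u/\sqrt n\longrightarrow0 .
\end{equation}

\emph{Block costs.} For contexts $s,s'\in\Yc^k$ and $a\in\Xc^t$, define
\[
c(s,s';a)=\min\Big\{\sum_{i=1}^t\big[\lambda(y_{i-k}^i)+\alpha d(a_i,y_i)\big]:\ y_{1-k}^0=s,\ y_{t-k+1}^t=s'\Big\}.
\]
Whether this is finite does not depend on $a$. If it is, call $(s,s')$ \emph{admissible}. Changing one letter of $a$ then changes $c$ by at most $\alpha\max d$. Holding $\lambda$ fixed, put $\bar c(\theta,s,s')=\E[c(s,s';X^t)\,|\,\Theta=\theta]$, and for $w\in\Xc^u$ put
\[
\Delta(w)=\max_{(s,s')\text{ admissible}}\big|c(s,s';w_{k+1}^u)-\bar c(\theta(w^k),s,s')\big|\ \le\ Ct .
\]
By \eqref{eq:conc} with $M\le|\Yc|^{2k}$, we have $\sum_wP_u(w)\Delta(w)\le C\sqrt{tk}$. This holds for every $\lambda$, so it holds for the one computed from the input. By \eqref{eq:tv}, the empirical mean $\hat\Delta=\sum_w\hat p_u(w)\Delta(w)$ satisfies
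\begin{equation}\label{eq:delta}
\E\hat\Delta\le C\sqrt{tk}+Ct\,\E\|\hat p_u-P_u\|_1=o(t).
\end{equation}

\emph{A cheap cycle of contexts.} Fix an input $x^n$ of positive probability, and let $(U^\ell,Y^\ell)\sim p$. By stationarity,
\[
Z=(\theta(U^k),Y^k)\qquad\text{and}\qquad Z'=(\theta(U_{t+1}^u),Y_{t+1}^u)
\]
have the same law. The word $Y^u$ is a candidate in the minimum that defines $c(Y^k,Y_{t+1}^u;U_{k+1}^u)$, and its expected cost is at most $tV$. So $(Y^k,Y_{t+1}^u)$ is almost surely admissible, and
\[
\E_p\,\bar c(\theta(U^k),Y^k,Y_{t+1}^u)\le tV+\hat\Delta .
\]
Having equal marginals, the law of $(Z,Z')$ is a circulation. It is therefore a mixture of uniform distributions on the edges of simple cycles, each of length at most $K=g|\Yc|^k$. Since $g$ divides $t$, the phases of $Z$ and $Z'$ differ only if $U^u$ comes from a window of $x^n$ that wraps around. This has probability at most $u/n$. Thus the cycles on which the phase changes have total weight at most $\eta=Ku/n\to0$. Since $\bar c\ge0$, some cycle has a constant phase $\theta_0$ and a mean value of $\bar c$, over its edges, of at most
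\[
\mu=(tV+\hat\Delta)/(1-\eta).
\]

\emph{The reconstruction.} The positions $i\in[k,n]$ with $\theta(x^i)=\theta_0$ are those in one residue class modulo $g$. Choose uniformly one of the $t/g$ residues modulo $t$ in that class, and cut $\mathbb Z$ after every integer with this residue. At most $n/t+2$ blocks meet $[1,n]$. Pad $x^n$ arbitrarily to fill them. Label the successive cuts with the successive contexts of the cycle, from an independent uniform starting point. Fill each block with a path that attains $c$ between its two labels. These paths join into one sequence, and $J$ of its restriction to $[1,n]$ is at most the sum of their costs.

The $\bar c$ term of each block has mean at most $\mu$. If $k\le i\le n-t$, the block after a cut at $i$ costs at most its $\bar c$ term plus $\Delta(x_{i-k+1}^{i+t})$, and each $i$ is a cut with probability at most $g/t$. There are at most three other blocks, each costing at most its $\bar c$ term plus $Ct$. Averaging gives
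\[
\min_{y^n}J(y^n)\le\Big(\frac nt+2\Big)\mu+\frac gt\,n\hat\Delta+3Ct .
\]
Divide by $n$ and take the expectation over the source. The lemma follows from \eqref{eq:delta} and the bound $V\le\log|\Yc|+\alpha\max d$.
\end{IEEEproof}

\section*{APPENDIX B: The counterexample for the cyclic cost}

Suppose that, in Theorem~\ref{thm:false}, the encoder minimizes the cyclic cost. If every sequence has infinite cost, the criterion selects nothing, and we let the output be $0^n$, for which $H_k=0$. Otherwise we show that, on the event \eqref{eq:typ}, every minimizer again has a vanishing fraction $e$ of exceptional windows. The rest of the proof is unchanged.

View the words of length $k+1$ as edges between contexts. Each context has mass at least $1/(2N)>\epsilon$, so by stationarity some regular edge enters it. Exactly one regular edge leaves it. Hence the regular edges form disjoint cycles that cover all contexts.

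The output is a closed walk with $n$ edges. Let $q\le2^k$ be the length of the regular cycle through its starting context. As long as the walk has at least $4^k$ edges, it visits some context at two times that are congruent modulo $q$, and we delete the loop between them. This leaves a closed walk with the same start and fewer than $4^k$ edges, whose length is congruent to $n$ modulo $q$. Restore the length to $n$ by adding turns of the regular cycle.

The new sequence costs at least as much as the output. Cancelling the finite coefficients of the retained edges gives $(en-4^k)\Lambda\le(1+\alpha)n$. Since $4^k=o(n)$ and $\Lambda\to\infty$, we obtain $e\to0$.

\begin{thebibliography}{9}

\bibitem{YZB}
E.-H. Yang, Z. Zhang and T. Berger, ``Fixed-slope universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{YZ}
E.-H. Yang and Z. Zhang, ``Variable-rate trellis source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

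\bibitem{JW}
S. Jalali and T. Weissman, ``Rate-distortion via Markov chain Monte Carlo,'' arXiv:0808.4156.

\bibitem{JMW09}
S. Jalali, A. Montanari and T. Weissman, ``An implementable scheme for universal lossy compression of discrete Markov sources,'' arXiv:0901.2367, 2009.

\bibitem{JMW12}
S. Jalali, A. Montanari and T. Weissman, ``Lossy compression of discrete sources via the Viterbi algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. Statements are quoted from arXiv:1011.3761.

\bibitem{WN}
Z. Wang and M. Navascu\'es, ``Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems,'' arXiv:1703.05640.

\bibitem{Gal}
R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{CCKR}
J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig, ``Concentration inequalities for random fields via coupling,'' \emph{Probab. Theory Related Fields}, vol.~137, 2007.

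\end{thebibliography}

\end{document}
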